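\documentclass[1p]{elsarticle}

\usepackage{amsmath,amsfonts,amsbsy,amssymb}

\def\br{{\bf r}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\be{{\bf e}}
\def\bg{{\bf g}}
\def\bu{{\bf u}}
\def\bq{{\bf q}}
\def\bQ{{\bf Q}}
\def\bT{{\bf T}}
\def\bZ{{\bf Z}}
\def\bR{{\bf R}}
\def\bB{{\bf B}}
\def\bL{{\bf L}}
\def\bM{{\bf M}}
\def\bpi{{\boldsymbol\pi}}
\def\bxi{{\boldsymbol\xi}}
\def\post{{\boldsymbol\eta}}
\def\hatq{\hat{\bf q}}
\def\hatQ{\hat{\bf Q}}
\def\barq{\bar{\bf q}}
\def\A{{\bf A}}
\def\P{{\bf P}}
\def\I{{\bf I}}
\def\T{{\rm T}}
\def\E{{\rm E}}
\def\d{\,{\rm d}}
\def\rhom{\rho_{\max}}
\def\rhos{\rho^\star}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Sharp Inequalities for Prevalence Estimation with Many Classes: \\ The Gershgorin Radius as a Measure of Diagnostic Uncertainty}
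\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motivated by the problem of ranking diagnostic assays, we determine how much the class-wise error rates of a classifier say about uncertainty in prevalence. Patrone and Kearsley bounded this uncertainty in terms of the largest Gershgorin radius $\rhom$ of $\I-\P$, where $\P$ is the confusion matrix. Their bound grows linearly with the number $c$ of classes. We replace it by the exact worst-case value for every $c$, prevalence, and sample size, which lowers the excess variance by a factor of at least $c$. We also prove a class-wise inequality that holds for all quadratic losses, does not require diagonal dominance, and is an identity for every binary assay. We then establish a converse: the minimum of $\rhom$ over partitions bounds the excess variance of the best possible estimator from both sides, and both bounds are attained. Finally, we extend the variance bound to an unknown $\P$, with optimal leading constants and a number of training samples per class that does not depend on $c$.
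\end{abstract}

\end{frontmatter}

\section{Introduction}

In 1978, Rogan and Gladen analyzed how to recover the prevalence of a disease from an imperfect screening test \cite{RG}. The variance of their estimate is an explicit function of the prevalence and the two error rates of the test, so a laboratory can tell in advance how large a survey must be. Many modern assays distinguish more than two classes, for example naive, previously infected, and vaccinated individuals \cite{Luke23}. The same correction is then made by inverting a $c\times c$ confusion matrix $\P$. However, the variance now depends on where the misclassified samples go, and not only on how many there are. What can still be guaranteed from the error rates alone?

Patrone and Kearsley recently gave an answer in terms of the largest error rate $\rhom$, which is also the largest Gershgorin radius of $\I-\P$. For $s$ samples, a prevalence $\bq$, and $\rhom<1/2$, Lemma 1 of Ref.\ \cite{PK} bounds the mean-squared error $\sigma^2$ by
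\begin{align}
\sigma^2\le \frac{2c\rhom-\frac{c^2}{c-1}\rhom^2}{s(1-2\rhom)^2}+\sum_{k=1}^c\frac{q_k(1-q_k)}{s}. \label{eq:PK}
\end{align}
The second term is present even for a perfect test, and the first is the excess due to misclassification. They removed a factor of $c$ from the excess when $\P$ is symmetric, and they proposed $\rhom$ as an objective function for choosing among assays. Related results from other fields include: (i) error bounds under label shift in terms of the spectrum of a confusion or Gram matrix \cite{Lipton,Dussap}; (ii) variance bounds for quantum readout correction in terms of $\|\P^{-1}\|_1$ \cite{Bravyi}; and (iii) a formula for the binary Cram\'er--Rao bound in terms of the Brier score \cite{Tasche}. To our knowledge, neither the best possible form of inequality \eqref{eq:PK} nor a converse to it has been found.

This manuscript supplies both. The central quantity is
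\begin{align}
V(\rho)=\frac{2\rho(1-\rho)}{(1-2\rho)^2}, \label{eq:V}
\end{align}
and we prove four results.
\begin{itemize}
\item[(i)] The largest possible excess is exactly $V(\rhom)/s$ when $c$ is even. When $c$ is odd, it is smaller by an explicit multiple of $\min_k q_k$ (Lemma \ref{lem:exact}).
\item[(ii)] The Rogan--Gladen variance formula, with a separate error rate for each class, is an upper bound for all $c$ and all quadratic losses. It requires only that the two largest error rates sum to less than one (Lemma \ref{lem:class}).
\item[(iii)] Let $\rhos<1/2$ be the smallest value of $\rhom$ that an assay allows. After scaling by $s$, the worst-case excess of the best unbiased estimator based on the raw measurements lies between $\rhos/(1-\frac{c}{c-1}\rhos)$ and $V(\rhos)$. Both ends are attained, and the same holds for biased estimators as $s\to\infty$ (Lemma \ref{lem:two}).
\item[(iv)] The variance bound extends to a matrix $\P$ that is known only through training data. Neither the bound nor the required number of samples per class involves $c$ (Lemma \ref{lem:train}).
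\end{itemize}

The practical reason to seek a converse is that an upper bound alone does not justify a ranking. An assay rejected for its large $\rhos$ might have given better prevalence estimates under a different data analysis. Result (iii) limits how much better they can be, and for accurate assays the limit is a factor close to two. Results (ii) and (iv) address two other matters left open in Ref.\ \cite{PK}, namely prevalence-dependent bounds and imperfect knowledge of the class distributions.

A recurring technical theme is that the spectral norm of $\P^{-1}$ overstates the effect of sampling noise. This norm can be of order $\sqrt c$ at fixed $\rhom$. However, moving one sample from one domain to another changes only two counts, and the response of $\P^{-1}$ to such a change is controlled in the 1-norm. We therefore estimate the effect of each sample in the 1-norm and only then add the effects in the 2-norm.

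Our scope is limited to quadratic losses, independent samples, and class distributions that are the same in the training and test populations. In the treatment of training data, we also take the classifier to be fixed beforehand.

We proceed in the following order. Section \ref{sec:background} fixes notation and collects properties of $\P$. Section \ref{sec:bounds} proves the sharp variance bounds, Sec.\ \ref{sec:converse} proves the converse, and Sec.\ \ref{sec:train} treats finite training data. Section \ref{sec:discussion} compares the results with earlier work and lists open problems.

\section{Background, Definitions, and Assumptions}
\label{sec:background}

\subsection{Mathematical Context: Prevalence Estimation from a Partition}

We use the setting of Ref.\ \cite{PK}. An individual belongs to one of $c\ge2$ classes $C_k$ with probability $q_k$, and the column vector $\bq$ is the {\bf prevalence}. An {\bf assay} is a collection of probability density functions (PDFs) $p_k(\br)$ on a set $\Gamma\subset\mathbb R^n$, where $p_k$ describes a measurement from class $C_k$. We observe $s$ independent measurements $\br_1,\dots,\br_s$ with density $\mathcal Q=\sum_k q_kp_k$. The standard basis vectors of $\mathbb R^c$ are denoted by $\be_k$.

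\begin{definition}
A measurable partition $U=\{D_1,\dots,D_c\}$ of $\Gamma$ induces the {\bf confusion matrix} $\P$ with entries $P_{j,k}=\int_{D_j}p_k(\br)\d\br$. Its {\bf Gershgorin radii} are $\rho_k=1-P_{k,k}$. We write
\begin{align}
\rhom=\max_k\rho_k,\qquad J=1-\max_{j\ne k}(\rho_j+\rho_k),\qquad \mathcal E=\sum_kq_k\rho_k.
\end{align}
\end{definition}

\begin{remark}
The quantity $\mathcal E$ is the classification error, and for $c=2$ the quantity $J$ is the Youden index \cite{Youden}. Every left-stochastic matrix is a confusion matrix: take $\Gamma=[0,c)$, $D_j=[j-1,j)$, and $p_k=P_{j,k}$ on $D_j$. We call this the {\bf step assay} of $\P$.
\end{remark}

Let $\hatQ$ be the vector whose $j$th entry is the fraction of measurements in $D_j$. Its mean is $\bQ=\P\bq$, so $\hatq=\P^{-1}\hatQ$ is unbiased whenever $\P$ is invertible. For a symmetric positive semi-definite matrix $\A$, let $\|\bx\|_\A^2=\bx^\T\A\bx$ and
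\begin{align}
\sigma^2(\A)=\E\|\hatq-\bq\|_\A^2,\qquad \delta(\A)=\max_{j,k}\|\be_j-\be_k\|_\A^2 .
\end{align}
We abbreviate $\sigma^2=\sigma^2(\I)$ and note that $\delta(\I)=2$. A perfect test has $\sigma^2=G(\bq)/s$, where
\begin{align}
G(\bq)=\sum_kq_k(1-q_k)=1-\|\bq\|_2^2\le 1-\frac1c .
\end{align}
We refer to $s\sigma^2-G(\bq)$ as the {\bf excess variance}. Our questions can now be stated as follows.
\begin{itemize}
\item[(I)] How large can the excess variance be, given the radii and the prevalence?
\item[(II)] How much can any other estimator gain over $\hatq$, once $U$ minimizes $\rhom$?
\item[(III)] What is the cost of having to learn $\P$ from data?
\end{itemize}

\subsection{Key Properties of the Matrix $\P$ and Its Inverse}

Call a vector {\bf balanced} if its entries sum to zero, and let $x^\pm=\max\{\pm x,0\}$. We use one assumption, (P3), and five elementary facts.
\begin{itemize}
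\item[(P1)] Multiplication by $\P$ preserves the sum of the entries of a vector. The $k$th column of $\I-\P$ has 1-norm $2\rho_k$, so $\|(\I-\P)\bx\|_1\le2\sum_k\rho_k|x_k|$ for all $\bx$.

\item[(P2)] A balanced $\bx$ with $\|\bx\|_1=2t>0$ satisfies $\bx/t=\sum_{j\ne k}(x_j^+x_k^-/t^2)(\be_j-\be_k)$, and the weights in this sum add to one. By convexity,
\begin{align}
\|\bx\|_\A\le t\sqrt{\delta(\A)},\qquad \sum_k\rho_k|x_k|\le(1-J)t .
\end{align}

\item[(P3)] We assume that $J>0$.

\item[(P4)] By (P1) and (P2), $\|(\I-\P)\bx\|_1\le(1-J)\|\bx\|_1$ for balanced $\bx$, and hence $\|\P\bx\|_1\ge J\|\bx\|_1$. Any null vector of $\P$ is balanced, so $\P$ is invertible. Moreover, for balanced $\bx$ and $0\le\gamma\le1$,
\begin{align}
\|\P^{-1}\bx\|_1\le\|\bx\|_1/J,\qquad \|(\I-\gamma\P)\bx\|_1\le(1-\gamma J)\|\bx\|_1,
\end{align}
and both images are again balanced. The second inequality uses $\I-\gamma\P=(1-\gamma)\I+\gamma(\I-\P)$.

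\item[(P5)] Let $\bg_i=\P^{-1}\be_i$ have entries $g_{i,k}$, and let $\nu_i=\sum_kg_{i,k}^-$. The entries of $\bg_i$ sum to one, so $\|\bg_i\|_1=1+2\nu_i$. Applying (P1) to $\bg_i=\be_i+(\I-\P)\bg_i$ gives
\begin{align}
\nu_i\le\sum_k\rho_k|g_{i,k}|. \label{eq:nu}
\end{align}

\item[(P6)] The estimate $\hatq$ is the mean of $s$ independent vectors, each of which equals $\bg_i$ when its measurement falls in $D_i$. Given the class $C_j$, such a vector has mean $\sum_iP_{i,j}\bg_i=\be_j$ and variance $v_j(\A)=\sum_iP_{i,j}\|\bg_i-\be_j\|_\A^2$. Therefore
\begin{subequations}
\begin{align}
s\sigma^2(\A)&=\sum_iQ_i\|\bg_i\|_\A^2-\|\bq\|_\A^2 \label{eq:var1}\\
&=\sum_jq_j\|\be_j-\bq\|_\A^2+\sum_jq_jv_j(\A). \label{eq:var2}
\end{align}
\end{subequations}
\end{itemize}

\begin{remark}
Assumption (P3) is weaker than the condition $\rhom<1/2$ of Ref.\ \cite{PK}, since it allows one class to be misclassified most of the time. It is equivalent to Brauer's criterion $P_{j,j}P_{k,k}>\rho_j\rho_k$ for $j\ne k$ \cite{HJ}. No weaker upper limits on the radii ensure invertibility. Indeed, if $b_1,b_2\in[0,1]$ and $b_1+b_2\ge1$, a matrix whose first two columns both equal $(1-b_1)\be_1+b_1\be_2$ is singular and has $\rho_1\le b_1$ and $\rho_2\le b_2$.
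\end{remark}

\section{Sharp Bounds on Uncertainty in Prevalence}
\label{sec:bounds}

We answer Question (I) in two ways. The first keeps track of each radius separately.

\begin{lemma}[Class-Wise Variance Bound]\label{lem:class}
Assume (P3). For every positive semi-definite $\A$ and every class $C_j$,
\begin{align}
v_j(\A)\le\delta(\A)\frac{\rho_j(1-\rho_j)}{J^2}. \label{eq:vj}
\end{align}
Consequently,
\begin{align}
\sigma^2(\A)\le\frac{\delta(\A)}{sJ^2}\sum_{j=1}^cq_j\rho_j(1-\rho_j)+\frac1s\sum_{j=1}^cq_j\|\be_j-\bq\|_\A^2. \label{eq:class}
\end{align}
When $c=2$, equality holds for all $\P$, $\bq$, and $\A$.
\end{lemma}

\begin{proof}
The main step is to show that
\begin{align}
\tfrac12\|\bg_i-\be_j\|_1\le\frac{1-\rho_j}{J}\qquad\text{for } i\ne j. \label{eq:key}
\end{align}
Write $\by=\bg_i$, $\bx=\by-\be_j$, $\bz=(\I-\P)\by=\by-\be_i$, and $2t=\|\bx\|_1$. Let $\phi=|y_j-1|-|y_j|$. Then $\phi\le1$, with equality if $y_j\le0$. Since $z_j=y_j$ and $\bx=(\bz-\be_j)+\be_i$, we have
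\begin{align}
2t\le1+\phi+\|\bz\|_1&\le1+\phi+2\sum_k\rho_k|y_k|\nonumber\\
&=1+(1-2\rho_j)\phi+2\sum_k\rho_k|x_k|\nonumber\\
&\le1+(1-2\rho_j)\phi+2(1-J)t.
\end{align}
The first line uses (P1), and the last uses (P2) for the balanced vector $\bx$. Thus $2Jt\le1+(1-2\rho_j)\phi$. This proves \eqref{eq:key} if either $\rho_j\le1/2$ or $y_j\le0$.

Suppose instead that $\rho_j>1/2$ and $y_j>0$, and let $b=\max_{k\ne j}\rho_k$. By (P3), $b<1-\rho_j<\rho_j$, so $J=1-\rho_j-b$. We have $P_{j,k}\le b$ for $k\ne j$. The $j$th row of $\P\by=\be_i$ and inequality \eqref{eq:nu} therefore give, respectively,
\begin{align}
(1-\rho_j)y_j\le b\nu_i,\qquad \nu_i\le\rho_jy_j+b(1+2\nu_i-y_j).
\end{align}
The second of these reads $(1-2b)\nu_i\le b+(\rho_j-b)y_j$. Multiply it by $1-\rho_j$ and insert the first. Because
\begin{align}
(1-2b)(1-\rho_j)-b(\rho_j-b)=(1-b)J,
\end{align}
the result is $(1-b)J\nu_i\le b(1-\rho_j)\le b(1-b)$. Hence $t\le1+\nu_i\le1+b/J=(1-\rho_j)/J$, which completes the proof of \eqref{eq:key}.

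Now recall that $\sum_iP_{i,j}(\bg_i-\be_j)=0$. We may therefore replace $\be_j$ by $\bg_j$ in one of the two factors defining $v_j(\A)$. This removes the term $i=j$ and leaves
\begin{align}
v_j(\A)=\sum_{i:i\ne j}P_{i,j}(\bg_i-\be_j)^\T\A(\bg_i-\bg_j).
\end{align}
By \eqref{eq:key} and (P2), $\|\bg_i-\be_j\|_\A\le\sqrt{\delta(\A)}\,(1-\rho_j)/J$. By (P4) and (P2), $\|\bg_i-\bg_j\|_\A\le\sqrt{\delta(\A)}/J$. The Cauchy--Schwarz inequality and $\sum_{i\ne j}P_{i,j}=\rho_j$ yield \eqref{eq:vj}, and Eq.\ \eqref{eq:var2} yields \eqref{eq:class}.

If $c=2$, then $\bg_1-\bg_2=(\be_1-\be_2)/J$ and $v_j(\A)=\rho_j(1-\rho_j)\|\bg_1-\bg_2\|_\A^2$, so equality holds. \qed
\end{proof}

\begin{remark}
For $\A=\I$, inequality \eqref{eq:class} is attained for every $c$ and every list of radii satisfying (P3). It suffices that the two classes with the largest radii carry all of the prevalence and be mistaken only for one another, since the binary calculation then applies.
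\end{remark}

Concavity of $\rho(1-\rho)$ turns Lemma \ref{lem:class} into a bound that depends on the classification error in the population at hand.

\begin{corollary}\label{cor:E}
Under (P3), the excess variance is at most $2\mathcal E(1-\mathcal E)/J^2$.
\end{corollary}

Our second answer uses only the information that appears in inequality \eqref{eq:PK}, namely $c$, $s$, $\bq$, and $\rhom$. For these data we find the optimal bound.

\begin{lemma}[Exact Worst-Case Variance]\label{lem:exact}
Let $c\ge2$, $s\ge1$, and $0\le\rho<1/2$. Let $\mathcal P_\rho$ be the set of $c\times c$ confusion matrices with $\rhom\le\rho$. For every prevalence $\bq$,
\begin{align}
\max_{\P\in\mathcal P_\rho}s\sigma^2=G(\bq)+V(\rho)-
\begin{cases}
0 & c\text{ even},\\[1mm]
\dfrac{2\rho^2\min_kq_k}{(1-\rho)(1-2\rho)} & c\text{ odd}.
\end{cases} \label{eq:exact}
\end{align}
\end{lemma}

\begin{remark}
The parity of $c$ enters because the worst assay confuses the classes in pairs. When $c$ is odd, one class has no partner, and the worst choice is to leave out the rarest.
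\end{remark}

\begin{proof}
Every $\P\in\mathcal P_\rho$ satisfies (P3). Inequality \eqref{eq:nu} gives $\nu_i\le\rho(1+2\nu_i)$, that is, $\nu_i\le\rho/(1-2\rho)$. Treating the positive and negative entries of $\bg_i$ separately, we find
\begin{align}
\|\bg_i\|_2^2\le(1+\nu_i)^2+\nu_i^2\le M,\qquad M=\frac{(1-\rho)^2+\rho^2}{(1-2\rho)^2}=1+V(\rho).
\end{align}
In terms of the deficits $d_i=M-\|\bg_i\|_2^2\ge0$, Eq.\ \eqref{eq:var1} becomes
\begin{align}
s\sigma^2=G(\bq)+V(\rho)-\sum_iQ_id_i. \label{eq:deficit}
\end{align}

For a map $f$ from $\{1,\dots,c\}$ to itself, let $\P_f\in\mathcal P_\rho$ have $k$th column $(1-\rho)\be_k+\rho\be_{f(k)}$. The columns of its inverse obey
\begin{align}
(1-\rho)\bg_k=\be_k-\rho\bg_{f(k)}. \label{eq:rec}
\end{align}
If $f$ exchanges $k$ with some $l\ne k$, then $\bg_k=[(1-\rho)\be_k-\rho\be_l]/(1-2\rho)$ and $d_k=0$. For even $c$, we can exchange all indices in pairs. This proves the first case.

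Let $c$ be odd. We claim that every $\P\in\mathcal P_\rho$ satisfies
\begin{align}
\sum_id_i\ge d^\star,\qquad d^\star=M-\frac{1+\rho^2M}{(1-\rho)^2}=\frac{2\rho^2}{(1-\rho)^2(1-2\rho)}. \label{eq:claim}
\end{align}
We first reduce to the matrices $\P_f$, by a device familiar from the theory of interval matrices \cite{Rohn}. The set $\mathcal P_\rho$ is convex, contains $\I$, and contains no singular matrix, so the determinant is positive on it. Fix $k$ and write the $k$th column of $\P$ as $\sum_lw_l[(1-\rho)\be_k+\rho\be_l]$, where the $w_l$ are non-negative and sum to one. Let $\P^{(l)}$ be $\P$ with this column replaced by $(1-\rho)\be_k+\rho\be_l$. The determinant and the adjugate are affine functions of any single column. Thus
\begin{align}
\P^{-1}=\sum_l\frac{w_l\det\P^{(l)}}{\det\P}\,[\P^{(l)}]^{-1}
\end{align}
is a convex combination. The sum $\sum_id_i$ is a concave function of $\P^{-1}$, so for some $l$ it does not increase when $\P$ is replaced by $\P^{(l)}$. Doing this for $k=1,\dots,c$ shows that it suffices to prove \eqref{eq:claim} for $\P=\P_f$.

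Suppose that some $k$ is not in the range of $f$. The $k$th row of $\P_f$ is then $(1-\rho)\be_k^\T$, so $g_{l,k}=0$ for all $l\ne k$. Since $f(k)\ne k$, the two terms on the right of Eq.\ \eqref{eq:rec} are orthogonal, and
\begin{align}
(1-\rho)^2\|\bg_k\|_2^2=1+\rho^2\|\bg_{f(k)}\|_2^2\le1+\rho^2M. \label{eq:leaf}
\end{align}
This says that $d_k\ge d^\star$.

Otherwise $f$ is a permutation. Because $c$ is odd, $f$ has a cycle of odd length $\ell$. Let $k$ lie on this cycle and set $\theta=\rho/(1-\rho)$. Iterating Eq.\ \eqref{eq:rec} around the cycle gives
\begin{align}
(1+\theta^\ell)\bg_k=\frac1{1-\rho}\sum_{n=0}^{\ell-1}(-\theta)^n\be_{f^n(k)}.
\end{align}
The basis vectors in this sum are distinct, so $\|\bg_k\|_2^2\le[(1-\rho)^2(1-\theta^2)]^{-1}=(1-2\rho)^{-1}$. Hence $d_k\ge2\rho^2/(1-2\rho)^2\ge d^\star$, and the claim is proved.

Since $Q_i\ge(1-\rho)q_i$, the claim implies
\begin{align}
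\sum_iQ_id_i\ge(1-\rho)\,d^\star\min_kq_k. \label{eq:last}
\end{align}
With Eq.\ \eqref{eq:deficit}, this is the upper bound in \eqref{eq:exact}. To attain it, let $k$ minimize $q_k$. Let $f$ exchange the other $c-1$ indices in pairs and send $k$ to any one of them. Then $d_i=0$ for $i\ne k$, equality holds in \eqref{eq:leaf}, and $Q_k=(1-\rho)q_k$. Equality therefore holds in \eqref{eq:last}. \qed
\end{proof}

\begin{remark}
No other unbiased estimator admits a smaller bound. For the step assay of a maximizing matrix, $\hatQ$ is a sufficient statistic. It is also complete, because $\P\bq$ ranges over a subset of the simplex with non-empty interior. By the Lehmann--Scheff\'e theorem, $\hatq$ has the least variance among unbiased estimators for this assay.
\end{remark}

\section{Consequences of Minimizing $\rhom$}
\label{sec:converse}

We now fix the assay and allow any estimator $\bT=\bT(\br_1,\dots,\br_s)$ of $\bq$. The estimator may use the PDFs and need not involve a partition.

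\begin{definition}[Optimal Radius and Optimal Excess]
The {\bf optimal radius} of an assay is $\rhos=\min_U\rhom(U)$. The {\bf worst-case excess} of an estimator is
\begin{align}
X_s(\bT)=\sup_{\bq}\left\{s\,\E_\bq\|\bT-\bq\|_2^2-G(\bq)\right\}.
\end{align}
Let $W_s$ be the infimum of $X_s(\bT)$ over estimators that are unbiased for every $\bq$. Let $W_\infty=\liminf_{s\to\infty}\inf_\bT X_s(\bT)$, where the infimum is over all estimators.
\end{definition}

We need a classical fact about $\rhos$. Let $\post_\bq(\br)$ be the vector of posterior probabilities $\eta_k=q_kp_k(\br)/\mathcal Q(\br)$. The smallest classification error at prevalence $\bq$ is $\mathcal E^\star(\bq)=1-\E_\bq\max_k\eta_k$. Dvoretzky, Wald, and Wolfowitz proved that for finite non-atomic measures $\mu_1,\dots,\mu_c$, the matrices $[\mu_k(D_j)]$ generated by measurable partitions form a compact convex set \cite{DWW}. The error $\mathcal E$ is affine in each of $\P$ and $\bq$, and its maximum over $\bq$ is $\rhom$. The minimax theorem therefore gives
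\begin{align}
\rhos=\max_\bq\mathcal E^\star(\bq), \label{eq:minimax}
\end{align}
and the minimum defining $\rhos$ is attained. This is Wald's description of a minimax rule by a least favorable prior \cite{Wald}. The water-leveling construction of Ref.\ \cite{PK} makes it explicit for $c=2$.

To connect Eq.\ \eqref{eq:minimax} with estimation, define
\begin{align}
H(\bq)=\E_\bq\|\post_\bq(\br)-\bq\|_2^2=\int_\Gamma\frac{\sum_kq_k^2p_k(\br)^2}{\mathcal Q(\br)}\d\br-\|\bq\|_2^2,
\end{align}
where the integrand is zero if $\mathcal Q(\br)=0$. The integrand is at most $\mathcal Q\le\sum_kp_k$ and is continuous in $\bq$. By dominated convergence, $H$ is continuous.

\begin{lemma}[Information Bound]\label{lem:info}
Let $\bpi$ be a prevalence with $G(\bpi)>0$. For every $s\in\{1,2,\dots\}\cup\{\infty\}$,
\begin{align}
W_s\ge\frac{G(\bpi)^2}{H(\bpi)}-G(\bpi), \label{eq:info}
\end{align}
where the right-hand side is infinite if $H(\bpi)=0$.
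\end{lemma}

\begin{remark}
This auxiliary result is a trace form of the Cram\'er--Rao and van Trees inequalities \cite{GL}. For $c=2$, the connection with the variance of the posterior appears in Ref.\ \cite{Tasche}. We give a direct proof because $\bpi$ may lie on the boundary of the simplex.
\end{remark}

\begin{proof}
Let $\by_i=\be_k$ when the $i$th sample belongs to $C_k$. Suppose first that $s$ is finite and $\bT$ is unbiased. Conditioning on the classes shows that $\E_\bq\bT$ is a polynomial in $\bq$. For $\pi_k>0$, differentiate the identity $\E_\bq\bT=\bq$ at $\bpi$ in the direction $\be_k-\bpi$ to obtain
\begin{align}
\sum_{i=1}^s\E_\bpi[\bT-\bpi\,|\,\by_i=\be_k]=\be_k-\bpi.
\end{align}
Take the inner product with $\pi_k(\be_k-\bpi)$ and sum over $k$. Conditioning on the measurements then yields
\begin{align}
G(\bpi)=\E_\bpi\Big[(\bT-\bpi)^\T\sum_i(\by_i-\bpi)\Big]=\E_\bpi\Big[(\bT-\bpi)^\T\sum_i(\post_\bpi(\br_i)-\bpi)\Big].
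\end{align}
By the Cauchy--Schwarz inequality, $G(\bpi)^2\le sH(\bpi)\,\E_\bpi\|\bT-\bpi\|_2^2$ whenever the last expectation is finite. This proves \eqref{eq:info} for finite $s$.

Now let $\bT$ be any estimator with $X_s(\bT)<\infty$. Set $\alpha=\sqrt s$ and draw $\bq$ from the Dirichlet distribution with parameters $\alpha\pi_k$ on the support of $\bpi$. The expectations below include this draw. The Dirichlet moments are $\E\bq=\bpi$ and $\E\|\bq-\bpi\|_2^2=G(\bpi)/(\alpha+1)$, so
\begin{align}
\bar G:=\E\,G(\bq)=\frac{\alpha G(\bpi)}{\alpha+1}=\alpha\,\E\|\bq-\bpi\|_2^2.
\end{align}
Given the classes and the measurements, $\bq$ has mean $(\alpha\bpi+\sum_i\by_i)/(\alpha+s)$. Hence $\sum_i(\by_i-\bq)+\alpha(\bpi-\bq)$ has mean zero given the measurements. The same is true of its conditional expectation given $\bq$ and the measurements, which is
\begin{align}
\bZ=\sum_i(\post_\bq(\br_i)-\bq)+\alpha(\bpi-\bq).
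\end{align}
Thus $\E[\bT^\T\bZ]=0$. Since $\E[\bZ|\bq]=\alpha(\bpi-\bq)$, we find
\begin{align}
\E[(\bT-\bq)^\T\bZ]=\bar G,\qquad \E\|\bZ\|_2^2=s\,\E H(\bq)+\alpha\bar G.
\end{align}
The Cauchy--Schwarz inequality gives
\begin{align}
X_s(\bT)\ge s\,\E\|\bT-\bq\|_2^2-\bar G\ge\frac{\bar G^2}{\E H(\bq)+\alpha\bar G/s}-\bar G.
\end{align}
The last expression does not depend on $\bT$. As $s\to\infty$, we have $\alpha/s\to0$, $\bar G\to G(\bpi)$, and $\E H(\bq)\to H(\bpi)$, because $\bq\to\bpi$ in probability. \qed
\end{proof}

We can now answer Question (II).

\begin{lemma}[Two-Sided Bound]\label{lem:two}
For every assay with $c\ge2$ classes and every $s\in\{1,2,\dots\}\cup\{\infty\}$,
\begin{align}
\frac{\rhos}{1-\frac{c}{c-1}\rhos}\le W_s\le\frac{2\rhos(1-\rhos)}{(1-2\rhos)^2}, \label{eq:two}
\end{align}
where the upper bound assumes $\rhos<1/2$. For all $c$ and $s$, the lower bound is attained at each value of $\rhos$ in $[0,1-1/c)$, and the upper bound at each value in $[0,1/2)$.
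\end{lemma}

\begin{proof}
The upper bound follows by applying Lemma \ref{lem:exact} to a partition that attains $\rhos$.

For the lower bound, let $\bpi$ attain the maximum in Eq.\ \eqref{eq:minimax}. If $\rhos=0$, every prevalence does so, and we take $\bpi$ to be uniform. As in the comparison of nearest-neighbor and Bayes errors \cite{CH}, the inequality $\sum_k\eta_k^2\le\max_k\eta_k$ gives
\begin{align}
0\le H(\bpi)\le1-\mathcal E^\star(\bpi)-\|\bpi\|_2^2=G(\bpi)-\rhos.
\end{align}
In particular, $G(\bpi)>0$ in all cases, and $\rhos\le G(\bpi)\le1-1/c$. By Lemma \ref{lem:info},
\begin{align}
W_s\ge\frac{G(\bpi)^2}{G(\bpi)-\rhos}-G(\bpi)=\frac{\rhos}{1-\rhos/G(\bpi)}\ge\frac{\rhos}{1-\frac c{c-1}\rhos},
\end{align}
where a zero denominator is read as an infinite bound.

To attain the upper bound, fix $\rho<1/2$. Take the step assay in which $C_1$ and $C_2$ are mistaken for each other with probability $\rho$ and all other classes are identified perfectly. At $\bpi=(\be_1+\be_2)/2$, one has $\mathcal E^\star=\rho$, $G=1/2$, and $H=(1-2\rho)^2/2$. Thus $\rhos=\rho$, and Lemma \ref{lem:info} gives $W_s\ge V(\rho)$.

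To attain the lower bound, fix $0\le\epsilon<1$ and let $\Gamma=[-1,c)$. Let $p_k$ equal $\epsilon$ on $[-1,0)$, $1-\epsilon$ on $[k-1,k)$, and zero elsewhere. This assay is inconclusive with probability $\epsilon$ and is otherwise correct. It has $\mathcal E^\star(\bq)=\epsilon(1-\max_kq_k)$, so $\rhos=\epsilon(1-1/c)$. Let $\bu$ be the uniform prevalence. Assign the vector $\bu$ to a measurement in $[-1,0)$ and the vector $\bu+(\be_k-\bu)/(1-\epsilon)$ to a measurement in $[k-1,k)$. Given the class $C_k$, this vector has mean $\be_k$ and total variance
\begin{align}
\|\be_k-\bu\|_2^2\,\frac{\epsilon}{1-\epsilon}=\frac{\rhos}{1-\frac c{c-1}\rhos}.
\end{align}
Its sample mean is unbiased and, as in Eq.\ \eqref{eq:var2}, has exactly this excess at every $\bq$. \qed
\end{proof}

\section{Bounds with Finite Training Data}
\label{sec:train}

We turn to Question (III). The partition is fixed and $\P$ is unknown. We are given $m$ independent training measurements from each class, which are also independent of the test measurements.

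Inverting the empirical confusion matrix cannot give a result that is uniform in $c$. For the paired matrices of Lemma \ref{lem:exact}, all $2m$ training samples of a given pair fall in its first domain with probability $\rho^m(1-\rho)^m$. If $\rho>0$ and $m$ is fixed, the empirical matrix is therefore singular with probability tending to one as $c\to\infty$. We instead use averaged stochastic approximation, a method due to Ruppert and to Polyak and Juditsky \cite{PJ}; see Ref.\ \cite{LS} for constant step sizes. The new ingredient is the use of (P2) and (P4) to remove $c$ from its analysis.

\begin{definition}[Averaged Estimator]
For $1\le n\le m$, let $\bB_n$ be the matrix whose $k$th column is $\be_j$ when the $n$th training measurement from $C_k$ falls in $D_j$. Set $\gamma=m^{-1/3}$, $a=\lceil m^{2/3}\rceil$, and $N=m-a$. Starting from $\bx_0=\hatQ$, define
\begin{align}
\bx_n=\bx_{n-1}+\gamma(\hatQ-\bB_n\bx_{n-1}),\qquad \barq=\frac1N\sum_{n=a}^{m-1}\bx_n.
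\end{align}
\end{definition}

Computing $\barq$ takes $O(s+cm)$ operations and requires no knowledge of the radii.

\begin{lemma}[Variance Bound for Unknown $\P$]\label{lem:train}
Assume (P3) and $m\ge(5/J)^3$. There is a constant $K$, depending only on $J$, such that for all $c$, $s$, and $\bq$,
\begin{align}
\E\|\barq-\bq\|_2^2&\le\frac{G(\bq)}s+\frac2{J^2}\sum_{k=1}^c\rho_k(1-\rho_k)\left(\frac{q_k}s+\frac{q_k^2}m\right)\nonumber\\
&\qquad+K\left(\frac1{sm}+\frac{\|\bq\|_2^2}{m^{4/3}}+e^{-Jm^{1/3}}\right). \label{eq:train}
\end{align}
\end{lemma}

\begin{proof}
We let $K$ change from line to line. Until the last paragraph, all expectations are conditional on $\hatQ$, so that $\hatq=\P^{-1}\hatQ$ is fixed. Write $\bL=\I-\gamma\P$, $\lambda=1-\gamma J$, $w=\|\hatq\|_2^2$, and $v_k=v_k(\I)$. Lemma \ref{lem:class} gives $v_k\le K$. The hypothesis on $m$ gives $\gamma\le J/5$ and $\lambda\ge4/5$. Since $a\le2\gamma m$, we also have $1/N\le(1+4\gamma)/m$.

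Let $\bz_n=\bx_n-\hatq$ and $\bxi_n=(\bB_n-\P)\bx_{n-1}$. Then
\begin{align}
\bz_n=\bL\bz_{n-1}-\gamma\bxi_n=\bL^n\bz_0-\gamma\sum_{l=1}^n\bL^{n-l}\bxi_l. \label{eq:zn}
\end{align}
The vector $\bz_0=-\P^{-1}(\I-\P)\hatQ$ is balanced and has 1-norm at most $2/J$. By (P2) and (P4),
\begin{align}
\|\bL^n\bz_0\|_2\le\frac{\sqrt2\lambda^n}{J},\qquad\|\P^{-1}\bL^n\bz_0\|_2\le\frac{\sqrt2\lambda^n}{J^2},\qquad\|\hatq\|_2\le\frac3J. \label{eq:bias}
\end{align}
The $\bxi_l$ are martingale differences. The columns of $\bB_l-\P$ have mean zero and are independent of each other and of $\bx_{l-1}$. For any fixed matrix $\bM$, it follows that
\begin{align}
\E\|\bM\bxi_l\|_2^2=\sum_k\E[x_{l-1,k}^2]\;\E\|\bM(\bB_l-\P)\be_k\|_2^2. \label{eq:noise}
\end{align}
Each column of $\bB_l-\P$ is balanced and has 1-norm at most $2$. Let $u_n=\E\|\bx_n\|_2^2$. Equations \eqref{eq:zn} and \eqref{eq:noise}, with (P2) and (P4), show that the total variances of $\bz_n$ and $\P^{-1}\bz_n$ are at most $S_n$ and $S_n/J^2$, where
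\begin{align}
S_n=2\gamma^2\sum_{l=1}^n\lambda^{2(n-l)}u_{l-1}.
\end{align}

We next bound $S_n$. With $\kappa=11/J^2$, inequalities \eqref{eq:bias} give $u_n\le w+\kappa\lambda^n+S_n$. Suppose that $u_l\le2(w+\kappa\lambda^l)$ for all $l<n$. Summing geometric series yields
\begin{align}
S_n\le\frac{4\gamma^2}{1-\lambda}(w+\kappa\lambda^{n-1})\le\frac{5\gamma}{J}(w+\kappa\lambda^n)\le w+\kappa\lambda^n. \label{eq:Sn}
\end{align}
Hence $u_n\le2(w+\kappa\lambda^n)$. Since $S_0=0$, induction shows that \eqref{eq:Sn} holds for all $n$. For $n\ge a$, we have $\lambda^n\le\tau:=e^{-Jm^{1/3}}$. Splitting each second moment into a squared mean and a variance, we conclude that for $a\le n\le m$,
\begin{align}
\sum_kv_k\E[x_{n,k}^2]\le\sum_kv_k\hat q_k^2+K(\gamma w+\tau),\qquad\E\|\P^{-1}\bz_n\|_2^2\le K(\gamma w+\tau). \label{eq:moments}
\end{align}

Now sum $\bz_n-\bz_{n-1}=-\gamma\P\bz_{n-1}-\gamma\bxi_n$ over $a<n\le m$. This gives $\barq-\hatq=-\bR_1-\bR_2$, where
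\begin{align}
\bR_1=\frac1N\sum_{n=a+1}^m\P^{-1}\bxi_n,\qquad\bR_2=\frac{\P^{-1}(\bz_m-\bz_a)}{\gamma N}.
\end{align}
By (P6), $\E\|\P^{-1}(\bB_n-\P)\be_k\|_2^2=v_k$. Equation \eqref{eq:noise}, inequalities \eqref{eq:moments}, and $m=\gamma^{-3}$ then imply
\begin{align}
\E\|\bR_1\|_2^2\le\frac1N\Big[\sum_kv_k\hat q_k^2+K(\gamma w+\tau)\Big],\qquad\E\|\bR_2\|_2^2\le\frac{K\gamma}m(\gamma w+\tau).
\end{align}
Using $\|\bR_1+\bR_2\|_2^2\le(1+\gamma)\|\bR_1\|_2^2+(1+1/\gamma)\|\bR_2\|_2^2$ and $\sum_kv_k\hat q_k^2\le Kw$, we obtain
\begin{align}
\E\|\barq-\hatq\|_2^2\le\frac1m\sum_kv_k\hat q_k^2+\frac Km(\gamma w+\tau). \label{eq:cond}
\end{align}

Finally, we remove the conditioning. By \eqref{eq:zn} and \eqref{eq:bias}, $\|\E[\barq-\hatq\,|\,\hatQ]\|_2\le K\tau$ and $\|\hatq-\bq\|_2\le K$. The cross term in $\E\|(\barq-\hatq)+(\hatq-\bq)\|_2^2$ is therefore at most $K\tau$. Moreover, $\E w=\|\bq\|_2^2+\sigma^2$ and $\sum_kv_k\E\hat q_k^2\le\sum_kv_kq_k^2+K\sigma^2$. Averaging \eqref{eq:cond} gives
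\begin{align}
\E\|\barq-\bq\|_2^2\le\sigma^2+\frac1m\sum_kv_kq_k^2+K\left(\frac{\sigma^2}m+\frac{\gamma\|\bq\|_2^2}m+\tau\right).
\end{align}
Bounding $\sigma^2$ and the $v_k$ by Lemma \ref{lem:class} yields \eqref{eq:train}. \qed
\end{proof}

\begin{remark}
The constants in the first line of \eqref{eq:train} cannot be lowered. Take the step assay of a paired matrix, with $c$ even, $0<\rho<1/2$, and all $q_k>0$. Regard its $c$ radii as unknown, and let $s$ be a fixed integer multiple of $m$. The data reduce to one multinomial vector and $c$ binomial counts. Their parameters $\bQ$ and $\rho_k$ vary freely near the true values, and the inverse Fisher information is the covariance of the observed frequencies. Since ${\rm d}\bq=\P^{-1}({\rm d}\bQ-{\rm d}\P\,\bq)$, the information bound for $\bq$ has trace $\sigma^2+\sum_kq_k^2v_k/m$. For this assay, that trace equals the first line of \eqref{eq:train}. By the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}, the largest mean-squared error of any estimator on a fixed neighborhood of these parameters is at least $1-o(1)$ times this trace as $m\to\infty$.
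\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with Earlier Bounds}

Because $c/(c-1)\le2$, the excess in inequality \eqref{eq:PK} is at least $cV(\rhom)$. The bound of Ref.\ \cite{PK} for symmetric matrices equals $V(\rhom)$ when $c=2$, and it is strictly larger when $c\ge3$ and $\rhom>0$. Lemma \ref{lem:exact} thus implies both results without any assumption of symmetry.

\begin{example}[Three Overlapping Classes]
Section 5.1 of Ref.\ \cite{PK} considers the matrix
\begin{align}
\P=\begin{bmatrix}0.9&0&0\\0.1&0.8&0.2\\0&0.2&0.8\end{bmatrix}.
\end{align}
Inequality \eqref{eq:PK} bounds its excess variance by $17/6$. Lemma \ref{lem:class} gives $\frac12q_1+\frac89(q_2+q_3)$, and the true value is $\frac{26}{81}q_1+\frac89(q_2+q_3)$.
\end{example}

For known $\P$, a weaker bound that is free of $c$ can be assembled from existing results. Bravyi et al.\ control the variance of an inversion estimate by $\|\P^{-1}\|_1^2$ \cite{Bravyi}, and Varah's inequality gives $\|\P^{-1}\|_1\le(1-2\rhom)^{-1}$ \cite{Varah}. Inserting the latter in Eq.\ \eqref{eq:var1} bounds the excess by $2V(\rhom)$. Our use of the 1-norm is in the same spirit. That bound, however, is at least twice the worst case, does not adapt to the prevalence, and needs $\rhom<1/2$.

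For unknown $\P$, the closest result we know is Theorem 1 of Dussap et al.\ \cite{Dussap}, which improves on Ref.\ \cite{Lipton} and covers general feature maps. In our setting and at a fixed confidence level, it bounds the squared error by a multiple of $(1/s+\|\bq\|_2^2/m)\log(c)/\Delta_{\min}$. Here $\Delta_{\min}$ is the empirical version of the minimum of $\|\P\bx\|_2^2$ over balanced unit vectors. This minimum can be of order $1/c$ at fixed $\rhom$. For example, let $c=2n+2$ and let $C_1$ and $C_2$ be identified perfectly. Let $n$ of the other classes be mistaken for $C_1$, and $n$ for $C_2$, each with probability $\rho$. If $\by$ equals $1$ on the first group, $-1$ on the second, and $0$ elsewhere, then $\|\P^{-1}\by\|_2^2\ge n\rho^2\|\by\|_2^2$. Lemma \ref{lem:train} incurs neither this factor of $c$ nor the logarithm.

\subsection{Ranking Assays by the Gershgorin Radius}

The lower bound in \eqref{eq:two} increases with $\rhos$. Dividing the two bounds therefore gives a guarantee for the selection rule proposed in Ref.\ \cite{PK}.

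\begin{corollary}
From a finite collection of assays with $c$ classes, select one with the smallest optimal radius $\rho$, and suppose that $0<\rho<1/2$. Compute $\hatq$ from a partition attaining $\rho$. Then every assay in the collection has
\begin{align}
X_s(\hatq)\le\frac{2(1-\rho)\left(1-\frac c{c-1}\rho\right)}{(1-2\rho)^2}\,W_s.
\end{align}
\end{corollary}

The factor is best possible, as one sees from the collection consisting of the two extremal assays in Lemma \ref{lem:two}. For $\rho\le0.05$, it is less than $2.23$ for every $c$. These two assays also explain the gap. One makes errors that cannot be recognized, whereas the other reports when it has failed, and $\rhos$ does not distinguish between these behaviors.

\subsection{Limitations and Open Directions}

Lemma \ref{lem:exact} is exact at every prevalence, but it uses only $\rhom$ and $\A=\I$. With unequal radii or a general $\A$, inequality \eqref{eq:class} need not be attained at every $\bq$, and we do not know the exact value. In Lemma \ref{lem:train}, we have not optimized the threshold on $m$ or the remainder. It would also be useful to know whether that lemma remains true when the same training data are used to choose the partition.

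\begin{thebibliography}{99}

\bibitem{RG}
W.~J. Rogan, B.~Gladen, Estimating prevalence from the results of a screening test, American Journal of Epidemiology 107 (1978) 71--76.

\bibitem{Luke23}
R.~A. Luke, A.~J. Kearsley, P.~N. Patrone, Optimal classification and generalized prevalence estimates for diagnostic settings with more than two classes, Mathematical Biosciences 358 (2023) 108982.

\bibitem{PK}
P.~N. Patrone, A.~J. Kearsley, Inequalities for optimization of classification algorithms: A perspective motivated by diagnostic testing (2025), arXiv:2508.01065.

\bibitem{Lipton}
Z.~C. Lipton, Y.-X. Wang, A.~Smola, Detecting and correcting for label shift with black box predictors, in: International Conference on Machine Learning, 2018, arXiv:1802.03916.

\bibitem{Dussap}
B.~Dussap, G.~Blanchard, B.-E. Ch\'erief-Abdellatif, Label shift quantification with robustness guarantees via distribution feature matching (2023), arXiv:2306.04376.

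\bibitem{Bravyi}
S.~Bravyi, S.~Sheldon, A.~Kandala, D.~C. McKay, J.~M. Gambetta, Mitigating measurement errors in multiqubit experiments, Physical Review A 103 (2021) 042605.

\bibitem{Tasche}
D.~Tasche, Minimising quantifier variance under prior probability shift (2021), arXiv:2107.08209.

\bibitem{Youden}
W.~J. Youden, Index for rating diagnostic tests, Cancer 3 (1950) 32--35.

\bibitem{HJ}
R.~A. Horn, C.~R. Johnson, Matrix Analysis, 2nd Edition, Cambridge University Press, 2012.

\bibitem{Rohn}
J.~Rohn, Inverse interval matrix, SIAM Journal on Numerical Analysis 30 (1993) 864--870.

\bibitem{DWW}
A.~Dvoretzky, A.~Wald, J.~Wolfowitz, Relations among certain ranges of vector measures, Pacific Journal of Mathematics 1 (1951) 59--74.

\bibitem{Wald}
A.~Wald, Statistical Decision Functions, Wiley, 1950.

\bibitem{GL}
R.~D. Gill, B.~Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, Bernoulli 1 (1995) 59--79.

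\bibitem{CH}
T.~M. Cover, P.~E. Hart, Nearest neighbor pattern classification, IEEE Transactions on Information Theory 13 (1967) 21--27.

\bibitem{PJ}
B.~T. Polyak, A.~B. Juditsky, Acceleration of stochastic approximation by averaging, SIAM Journal on Control and Optimization 30 (1992) 838--855.

\bibitem{LS}
C.~Lakshminarayanan, C.~Szepesv\'ari, Linear stochastic approximation: How far does constant step-size and iterate averaging go?, in: International Conference on Artificial Intelligence and Statistics, 2018.

\bibitem{vdV}
A.~W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

\bibitem{Varah}
J.~M. Varah, A lower bound for the smallest singular value of a matrix, Linear Algebra and its Applications 11 (1975) 3--5.

\end{thebibliography}

\end{document}
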